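\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\hfill$\Box$\vspace{2ex}}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bN}{\mathbb N}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{When Is a Characteristic Weighted Polynomial Kernel $C_0$-Universal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A characteristic kernel falls short of being $C_0$-universal by at most one dimension. We ask whether a weighted polynomial kernel with a positive weight and a constant term can fall short, and we determine all the sets of exponents for which it can. Under the necessary M\"untz conditions, the answer depends only on parity. If even and odd exponents eventually alternate, then for every weight the closed span of the weighted monomials has codimension zero or infinity in $C_0(\bR)$. For every other set of exponents there is a weight for which the codimension is exactly one, and the kernel is universal and characteristic but not $C_0$-universal. Such a weight is never even. The same criterion decides whether the characteristic property always survives the deletion of finitely many terms.
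\end{abstract}

\section{Introduction}

A reproducing kernel is useful in learning only if its sections are rich enough, and the richness required depends on the task. Regression calls for the approximation of functions, while two-sample testing calls for the separation of probability measures. These demands lead to three notions \cite{MXZ,SFL}.

\begin{definition}
Let $K$ be a bounded continuous reproducing kernel on $\bR$ with $K(x,\cdot)\in C_0(\bR)$ for all $x$. It is {\em universal} if $\spn\{K(x,\cdot):x\in Z\}$ is dense in $C(Z)$ for each compact $Z$, and {\em $C_0$-universal} if $\spn\{K(x,\cdot):x\in\bR\}$ is dense in $C_0(\bR)$. It is {\em characteristic} if $\int K(\cdot,t)d\mathbb P(t)$ determines the Borel probability measure $\mathbb P$.
\end{definition}

Wang and Zhang \cite{WZ} studied these notions for the following class of kernels.

\begin{definition}
A {\em weight} is a positive continuous function $\omega$ on $\bR$ with $\omega x^n\in C_0(\bR)$ for all $n\ge0$. A {\em weighted polynomial kernel} is a function
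$$
K_\omega(x,y)=\omega(x)\omega(y)\sum_{n=0}^\infty\alpha_nx^ny^n,\qquad \alpha_n\ge0,\quad\sum_{n=0}^\infty\sqrt{\alpha_n}\,\|\omega x^n\|_\infty<\infty.
$$
We write $\supp\alpha:=\{n:\alpha_n>0\}$.
\end{definition}

Theorem 4.5 of \cite{WZ} concerns even weights that are non-increasing on $[0,\infty)$ and satisfy Pollard's conditions \cite{Pollard} for the density of polynomials. It states that $K_\omega$ is characteristic if only finitely many $\alpha_n$ vanish, and $C_0$-universal if moreover $\alpha_0>0$. In that setting the two notions differ only for a trivial reason: when $\alpha_0=0$, all sections vanish at the origin. Is this the only way in which they can differ?

By duality, the closed span of the sections of a characteristic kernel has codimension at most one in $C_0(\bR)$; see \cite{SFL,SZ} for the general relations between the two notions. The question is therefore whether the closed span of a set of weighted monomials, including $\omega$ itself, can be a hyperplane. For the set of all monomials it cannot, by the classical theorem that the closure of the polynomials either is everything or consists of entire functions \cite[Chapter VI]{Koosis}. Finite codimension and finite index of determinacy do occur in polynomial approximation, but only for weights and measures carried by discrete sets \cite{BD,BS}. Accordingly, Berg, Simanek and Wellman \cite{BSW} showed that finitely many monomials can be discarded in $L^2(\mu)$ when $\mu$ is determinate, is not discrete and has no atom at $0$. For general sets of exponents, Fuchs \cite{Fuchs}, Malliavin \cite{Malliavin} and Horv\'ath \cite{Horvath} gave density criteria on the half-line, which are necessary and sufficient under regularity assumptions on the weight. These criteria carry over to even weights on the line. They do not cover weights that couple the even and the odd exponents.

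We answer the question for every set of exponents, with no regularity or symmetry imposed on the weight. A kernel $K_\omega$ can be characteristic only if both its even and its odd exponents satisfy the M\"untz condition. Given this, and $\alpha_0>0$, our main result (Theorem \ref{main}) is that {\em characteristic implies $C_0$-universal for all weights if and only if the exponents eventually alternate in parity}. For instance, if the missing exponents are the numbers $2^k$, then some weight makes $K_\omega$ characteristic but not $C_0$-universal. If the missing exponents are the numbers $2^k$ and $2^k+1$, then no weight does.

Section 2 reduces the problem to the dimension of a space of measures. Section 3 proves that this dimension is zero or infinite when the exponents eventually alternate or the weight is even. It adapts an oscillation argument of Borwein \cite{Borwein} for Markov systems on compact intervals. Sections 4 and 5 construct a weight for which the dimension is one in every remaining case. Fitting an irregular weight to an atomic annihilating measure is an established device; see \cite{AI} for a recent use. The difficulty here is to exclude every other annihilating measure while keeping the weight positive.

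\section{Characterization of Universalities by the Defect}

Let $\Lambda=\{\lambda_1<\lambda_2<\cdots\}\subseteq\bN=\{1,2,\dots\}$. Its {\em gaps} are the numbers $g_k:=\lambda_{k+1}-\lambda_k$. Set
$$
V_n:=\spn\{x^{\lambda_1},\dots,x^{\lambda_n}\},\qquad V_0:=\{0\},\qquad V:=\bigcup_nV_n,\qquad\bR^*:=\bR\setminus\{0\}.
$$
Measures are finite signed Borel measures, and $\eta(f):=\int fd\eta$. Denote by $\cN(\Lambda,\omega)$ the space of measures $\eta$ on $\bR^*$ that satisfy $\int d|\eta|/\omega<\infty$ and annihilate $V$. We call
$$
d(\Lambda,\omega):=\dim\cN(\Lambda,\omega)
$$
the {\em defect}. It is the codimension in $C_0(\bR)$ of the closed span of $\{\omega x^n:n\in\Lambda\cup\{0\}\}$. If $\Lambda'$ is obtained from $\Lambda$ by deleting $m$ elements, then
\begin{equation}\label{delete}
d(\Lambda,\omega)\le d(\Lambda',\omega)\le d(\Lambda,\omega)+m.
\end{equation}

\begin{lemma}\label{dictionary}
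Let $\Lambda=\supp\alpha\setminus\{0\}$ and $d=d(\Lambda,\omega)$.
\begin{description}
\item[(i)] If $\alpha_0=0$, then $K_\omega$ is characteristic if and only if $d=0$.
\item[(ii)] If $\alpha_0>0$, then $K_\omega$ is $C_0$-universal if and only if $d=0$. It is characteristic but not $C_0$-universal if and only if $\cN(\Lambda,\omega)$ is spanned by one measure $\nu$ with $\nu(1/\omega-1/\omega(0))\ne0$.
\end{description}
\end{lemma}
\begin{proof}
Consider the measures $\mu$ on $\bR$ that annihilate $\omega x^n$ for all $n\in\supp\alpha$. By \cite[Proposition 4.2]{WZ}, $K_\omega$ is $C_0$-universal exactly when all of them are zero, and characteristic exactly when all of those with $\mu(\bR)=0$ are zero. These measures are $\eta/\omega+c\delta_0$ if $\alpha_0=0$, and $(\eta-\eta(1)\delta_0)/\omega$ if $\alpha_0>0$, where $\eta\in\cN(\Lambda,\omega)$ and $c\in\bR$.
\end{proof}

The M\"untz condition on the line is
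\begin{equation}\label{muntz}
\sum_{\lambda\in\Lambda,\ \lambda\ {\rm even}}\frac1\lambda=\sum_{\lambda\in\Lambda,\ \lambda\ {\rm odd}}\frac1\lambda=\infty.
\end{equation}
If it holds, then $V$ is dense in $\{f\in C[-R,R]:f(0)=0\}$ for every $R$, by M\"untz's theorem \cite{BE}. In that case every nonzero measure on $\bR^*$ that annihilates $V$ has unbounded support, and $K_\omega$ is universal when $\supp\alpha=\Lambda\cup\{0\}$. If (\ref{muntz}) fails, then some nonzero measure on $[-1,1]\setminus\{0\}$ annihilates $V$. Its dilates are linearly independent, so the defect is infinite for every weight.

The next lemma shows that any finite positive defect can be lowered to one.

\begin{lemma}\label{lower}
If $2\le d(\Lambda,\omega)<\infty$, then there is a weight $\omega'$ with $1\le d(\Lambda,\omega')<d(\Lambda,\omega)$.
\end{lemma}
\begin{proof}
Take independent $\eta_1,\eta_2\in\cN(\Lambda,\omega)$. Put $\rho:=(|\eta_1|+|\eta_2|)/\omega$ and write $\eta_l/\omega=u_l\rho$, so that $|u_1|+|u_2|=1$. Since the defect is finite, (\ref{muntz}) holds and $\rho$ has unbounded support. The essential ranges of $(u_1,u_2)$ on the sets $\{|x|>n\}$ are thus nonempty, compact and nested. Let $(a,b)$ belong to all of them, and set $\eta:=b\eta_1-a\eta_2\ne0$.

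The set $\{|x|>n:|bu_1-au_2|<2^{-n}\}$ has positive $\rho$-measure. Approximating its normalized indicator in $L^1(\rho)$, we find a continuous $\psi_n\ge0$ supported in $\{|x|>n\}$ with $\rho(\psi_n)=1$ and $\int\psi_nd|\eta|/\omega<2^{1-n}$. Let $\omega':=\omega/(1+\sum_n\psi_n)$. The subspace $\cN(\Lambda,\omega')$ of $\cN(\Lambda,\omega)$ contains $\eta$ but does not contain both $\eta_1$ and $\eta_2$.
\end{proof}

\section{Even Weights and Alternating Exponents}

By Descartes' rule of signs, a nonzero polynomial $\sum_{k=1}^nb_kx^{\lambda_k-\lambda_1}$ has at most $n-1$ positive zeros. If all gaps are odd, then the rule applied to both $x$ and $-x$ shows that it has at most $n-1$ distinct real zeros. We refer to these facts as the Chebyshev property.

\begin{lemma}\label{powers}
Let $\Lambda$ be infinite. Suppose that $\Omega=(0,\infty)$, or that $\Omega=\bR^*$ and all gaps are odd. If the closure $X$ of $\omega V$ in $C_0(\Omega)$ has finite codimension, then for $0<\gamma<\lambda_1$ it contains $\omega f$, where $f(x):=|x|^\gamma(\sgn x)^{\lambda_1+1}$.
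\end{lemma}
\begin{proof}
For $v=\sum b_kx^{\lambda_k}\in V_n$, the function $G=1+v/f$ extends continuously to the origin with $G(0)=1$, and
$$
G'(x)=|x|^{\lambda_1-\gamma-1}\sum_{k=1}^nb_k(\lambda_k-\gamma)x^{\lambda_k-\lambda_1},\qquad x\in\Omega.
$$
This derivative changes sign at most $n-1$ times. Consequently,
\begin{quote}
$(*)$ there are no $n+2$ increasing points of $\Omega\cup\{0\}$ along which the increments of $G$ strictly alternate in sign.
\end{quote}

Let $e_n=fG_n$ minimize $\|\omega e\|_\infty$ over $e\in f+V_n$, and let $E_n$ be the minimum. Assume that $E_n\downarrow E>0$. By the standard characterization of best approximations, some nonzero measure annihilating $V_n$ is carried by at most $n+1$ points where $\omega|e_n|=E_n$, and has the sign of $e_n$ there. By the Chebyshev property there are exactly $n+1$ such points $x_1<\dots<x_{n+1}$, and $x^{\lambda_1}e_n(x)$ alternates in sign on them. Equivalently, $G_n(x)\sgn x$ does.

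Choose $\varepsilon>0$ with $\omega|f|<E$ on $[-\varepsilon,\varepsilon]$, and let $J$ be a component of $\Omega\cap(-\varepsilon,\varepsilon)$. We claim that $J$ contains some $x_k$ when $n$ is large. As $X$ has finite codimension, every subinterval of $J$ supports a nonzero element of $X$. Hence some $b\in X$ supported in $J$ takes values of alternating sign and of modulus greater than $2E_1$ at four points. Fix $v\in V$ with $\|\omega v-b\|_\infty<E$. Suppose that $v\in V_n$ and that $J$ contains no $x_k$. Then $fG:=e_n+v$ has the sign of $e_n$ at each $x_k$ and the sign of $b$ at the four points. So $G\sgn x$ changes sign at least $n+2$ times, and $G$ at least $n+1$ times. This contradicts $(*)$ and proves the claim.

For large $n$ it follows that $|G_n|>1=G_n(0)$ at the point $x_k$ nearest to the origin in each component of $\Omega$. When $\Omega=\bR^*$, the values of $G_n$ at these two points have the same sign. In both cases the increments of $G_n$ alternate along the $n+2$ points $0,x_1,\dots,x_{n+1}$, taken in increasing order. This contradicts $(*)$ again, so $E=0$.
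\end{proof}

\begin{theorem}\label{zeroinfinity}
If $\omega$ is even, or if all but finitely many gaps of $\Lambda$ are odd, then $d(\Lambda,\omega)$ is $0$ or $\infty$.
\end{theorem}
\begin{proof}
Assume that the defect is finite, so that (\ref{muntz}) holds, and let $\eta\in\cN(\Lambda,\omega)$. It suffices to show that $\eta$ annihilates $|x|^\gamma$ and $|x|^\gamma\sgn x$ for $0<\gamma<1$, since the uniqueness theorem for the Mellin transform then gives $\eta=0$.

If $g_k$ is odd for $k\ge m$, apply Lemma \ref{powers} on $\bR^*$ to $\{\lambda_k:k\ge m\}$ and to $\{\lambda_k:k>m\}$. Both sets have finite defect by (\ref{delete}), and their first elements have opposite parity.

If $\omega$ is even, then the even and odd parts of $\eta$ lie in $\cN(\Lambda,\omega)$. The even elements of this space correspond to the measures on $(0,\infty)$ that integrate $1/\omega$ and annihilate the even monomials of $V$, and likewise for the odd elements. So Lemma \ref{powers} applies on $(0,\infty)$ to the even and to the odd exponents separately.
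\end{proof}

\section{Finitely Supported Measures}

Throughout this section, $\Lambda$ satisfies (\ref{muntz}) and has infinitely many even gaps. It necessarily has infinitely many odd gaps too. We also assume one of the following:
\begin{description}
\item[(A)] the sequence of gaps is not eventually periodic;
\item[(P)] the sequence of gaps is periodic with least period $P\ge2$, and $g_1$ is odd.
\end{description}
In case (P), set $T:=g_1+\dots+g_P$, so that $\lambda_{k+P}=\lambda_k+T$. Define a linear map $L$ on $V$ by $Lx^{\lambda_k}:=x^{\lambda_{k-P}}$ for $k>P$ and $Lx^{\lambda_k}:=0$ for $k\le P$. In case (A), set $L:=0$. In both cases $L^0$ is the identity.

Let $\cM$ be the set of nonzero finitely supported measures on $\{|x|\ge1\}$. We use the norms $\|\nu\|_i:=\int|x|^{\lambda_i}d|\nu|$, where $\lambda_0:=0$. For $\nu\in\cM$, let $i(\nu)$ be the largest $i$ such that $\nu$ annihilates $V_i$, and put
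$$
\cA(\nu):=\{p\in V:\nu(L^mp)=0\mbox{ for all }m\ge0\}.
$$
For $p\in V$ of degree $\lambda_j$, write $j(p):=j$. The {\em lag} of the pair $(\nu,p)$ is $j(p)-i(\nu)$.

Our plan is to add high terms to $p$ and to place new atoms of $\nu$ at the distant zeros so created. Each atom cancels one more moment. An even gap yields two real zeros for a single new term, so the measure can catch up with the polynomial. The first lemma ensures that the additional zero can be used.

\begin{lemma}\label{determinant}
Let $a_0<\dots<a_N$ and $b_0<\dots<b_N$ be integers. Suppose that $a$ has both an even and an odd gap, and that $b$ is not a translate of $a$. Then some $q=\sum_{k=0}^Nq_kx^{a_k}$ with $q_0q_N\ne0$ has simple zeros $y_0,\dots,y_N\in\bR^*$ for which $\Delta:=\det[y_k^{b_l}]\ne0$.
\end{lemma}
\begin{proof}
We use induction on $N\ge2$. The statement is invariant under translation of either sequence and under $x\mapsto1/x$. We may thus assume that $a_1=b_1=0$. We may also assume that the first gap of $a$ is odd if $N=2$, and that $(a_1,\dots,a_N)$ has gaps of both parities if $N\ge3$.

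Let $\tilde q=1+\sum_{k=2}^Nq_kx^{a_k}$, with $q_N\ne0$, have $N$ prescribed simple zeros in $\bR^*$. For small $t>0$ put
$$
q:=\tilde q-\varepsilon x^{a_0},\qquad\varepsilon:=\tilde q(t)t^{-a_0}\sim t^{-a_0}.
$$
Then $q$ has the simple zero $y_0=t$, and simple zeros $y_1,\dots,y_N$ that tend to those of $\tilde q$ as $t\to0$. Denote by $[c]$ the determinant formed from $y_1,\dots,y_N$ and the exponents $c,b_2,\dots,b_N$. Expansion along the row of $y_0$ gives
$$
\Delta=t^{b_0}[0]-[b_0]+o(1).
$$

Let $N=2$, $a=(-m,0,n)$ and $b=(-m',0,n')$, with $m$ odd and $n$ even. Take $\tilde q=1-x^n$. Then $y_{1,2}=\pm1-\varepsilon/n+O(\varepsilon^2)$. If $n'$ is odd, then $[0]\to-2$ and $|\Delta|\to\infty$. If $m'$ and $n'$ are even, then $\Delta\ne0$ by Descartes' rule, because the $|y_k|$ are distinct. If $m'$ is odd and $n'$ is even, then
$$
\Delta=\frac{2n'}{n}t^{m-m'}(1+o(1))-2+o(1),
$$
which is nonzero for small $t$ since $(m',n')\ne(m,n)$.

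Let $N\ge3$. If $(b_1,\dots,b_N)\ne(a_1,\dots,a_N)$, then the induction hypothesis supplies $\tilde q$ such that $[0]$ has a nonzero limit, and $|\Delta|\to\infty$. Otherwise $a_0\ne b_0$, and the equations $q(y_k)=0$ give $[0]=\varepsilon[a_0]$. Hence
$$
\Delta=t^{b_0-a_0}(1+o(1))[a_0]-[b_0]+o(1).
$$
By the induction hypothesis we can choose $\tilde q$ so that $[\max(a_0,b_0)]$ has a nonzero limit. Then $\Delta\ne0$ for small $t$.
\end{proof}

\begin{lemma}\label{step}
Let $\nu\in\cM$ and $p\in\cA(\nu)$, with $i:=i(\nu)<j:=j(p)$. Let $q=\sum_{k=0}^Nq_kx^{\lambda_{j+k}}$, with $q_0=1$ and $q_N\ne0$, have simple zeros $y_1,\dots,y_Z\in\bR^*$, where $Z\ge N\ge1$ and $\det[y_k^{\lambda_{i+l}}]_{k,l=1}^Z\ne0$. Then for large $r$ there are $\nu_r\in\cM$ and $p_r\in\cA(\nu_r)$ with
$$
j(p_r)=j+N,\qquad i(\nu_r)\ge i+Z.
$$
As $r\to\infty$, we have $p_r\to p$ coefficientwise and
\begin{equation}\label{newmeasure}
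\nu_r=\nu+\tau+r^{-\lambda_{i+1}}\sum_{k=1}^Z\sigma_k\delta_{t_k}.
\end{equation}
Here the $t_k=r(y_k+o(1))$ are zeros of $p_r$, the measure $\tau$ is carried by a fixed finite set $F\subseteq[1,2]$ and tends to $0$, and the $\sigma_k$ tend to limits $\sigma_k^0$ with $\sum_k\sigma_k^0y_k^{\lambda_{i+1}}=-\nu(x^{\lambda_{i+1}})$. In particular, $\|\nu_r-\nu\|_i\to0$.
\end{lemma}
\begin{proof}
With $c$ the leading coefficient of $p$, set
$$
p_r:=p+c\sum_{k=1}^Nq_kr^{\lambda_j-\lambda_{j+k}}x^{\lambda_{j+k}}.
$$
Since $r^{-\lambda_j}p_r(rx)\to cq(x)$, there are real zeros $t_k$ as stated. Let $p,Lp,\dots,L^Mp$ be those iterates of $p$ that do not belong to $V_i$. These polynomials and $x^{\lambda_1},\dots,x^{\lambda_i}$ have distinct degrees, so they are linearly independent on some set $F\subseteq[1,2]$ of $i+M+1$ points. We impose on (\ref{newmeasure}) the following square linear system for $(\tau,\sigma)$:
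\begin{align*}
\nu_r(x^{\lambda_l})&=0,&&1\le l\le i,\\
\nu_r(L^mp_r)&=0,&&0\le m\le M,\\
r^{\lambda_{i+1}-\lambda_{i+l}}\nu_r(x^{\lambda_{i+l}})&=0,&&1\le l\le Z.
\end{align*}
If $1\le m\le M$, we are in case (P), and $p_r-x^{mT}L^mp_r$ is a bounded element of $V_{mP}$. Therefore $(L^mp_r)(t_k)=O(r^{\lambda_P-T})=o(r^{\lambda_1})$. It follows that the system converges to
$$
\tau(x^{\lambda_l})=0,\qquad\tau(L^mp)=0,\qquad\sum_k\sigma_ky_k^{\lambda_{i+l}}=\begin{cases}-(\nu+\tau)(x^{\lambda_{i+1}}),&l=1,\\0,&2\le l\le Z.\end{cases}
$$
The limit system has a unique solution, in which $\tau=0$. So the original system is solvable for large $r$, and its solutions converge. Finally, for $m>M$ we have $L^mp_r\in V_{i+N}\subseteq V_{i+Z}$, and hence $p_r\in\cA(\nu_r)$.
\end{proof}

We call the passage from $(\nu,p)$ to $(\nu_r,p_r)$ a {\em step}.

We next show that $\cA(\nu)$ is large. In case (P), for a measure $\eta$ on $\bR^*$ with bounded support, define
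$$
c_l^\eta(z):=\int\frac{t^{\lambda_l}d\eta(t)}{t^T-z},\qquad1\le l\le P.
$$
Call a pair $1\le l<m\le P$ {\em linked} if $T$ is odd or $\lambda_m-\lambda_l$ is even. For such a pair put
\begin{equation}\label{hdef}
h_{lm}^\eta(x):=x^{\lambda_m-\lambda_l}c_l^\eta(x^T)-c_m^\eta(x^T)=\int\frac{x^{\lambda_m-\lambda_l}t^{\lambda_l}-t^{\lambda_m}}{t^T-x^T}d\eta(t).
\end{equation}
The numerator vanishes at $t=x$, and also at $t=-x$ when $T$ is even. Thus $h_{lm}^\eta$ is analytic near $\bR^*$, and near $\bR$ if $\eta\in\cM$. We call $\nu\in\cM$ {\em regular} if the rational functions $c_l^\nu$ have no common zero in $\bC$ and the functions $h_{lm}^\nu$ have no common zero in $\bR^*$. In case (A), every $\nu\in\cM$ is called regular.

\begin{lemma}\label{density}
If $\nu$ is regular and supported in $[-R,R]$, then $\cA(\nu)$ is dense in $\{f\in C[-R,R]:f(0)=0,\ \nu(f)=0\}$.
\end{lemma}
\begin{proof}
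In case (A) this follows from M\"untz's theorem. In case (P), let $\eta$ be a measure on $[-R,R]\setminus\{0\}$ that annihilates $\cA(\nu)$. We must show that $\eta$ is a multiple of $\nu$.

For $p=\sum_{l=1}^Pp_l(x^T)x^{\lambda_l}\in V$ and large $|z|$,
$$
\sum_{l=1}^Pp_l(z)c_l^\eta(z)=-\sum_{k\ge1}\eta(L^kp)z^{k-1}-\sum_{k\ge0}\eta(x^{kT}p)z^{-k-1},
$$
and the same holds for $\nu$. Let $D$ be a real common denominator of the $c_l^\nu$. Given $l\ne m$, take $p_l=Dc_m^\nu$, $p_m=-Dc_l^\nu$ and the other components zero. The identity shows that $\nu$ annihilates the span of all $L^kp$ and $x^{kT}p$. This span is $L$-invariant, so it lies in $\cA(\nu)$ and $\eta$ annihilates it too. The identity now gives $c_l^\eta c_m^\nu=c_m^\eta c_l^\nu$. As the $c_l^\nu$ have no common zero, there is an analytic function $\varphi$ on $\bC\setminus\{t^T:|t|\le R\}$ with
$$
c_l^\eta=\varphi c_l^\nu,\qquad1\le l\le P.
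$$

For $x_0\in\bR^*$, choose a linked pair with $h_{lm}^\nu(x_0)\ne0$. The equation $h_{lm}^\eta(x)=\varphi(x^T)h_{lm}^\nu(x)$ continues $\varphi$ analytically across $x_0^T$. Hence each $c_l^\eta$ is analytic in $0<|z|<1$. By Stieltjes inversion, the image of $t^{\lambda_l}\eta$ under $t\mapsto t^T$ vanishes there, and it has no atom at $0$. So the $c_l^\eta$, and therefore $\varphi$, are analytic at $0$. Thus $\varphi$ is entire.

Let $i=i(\nu)$ and write $\lambda_{i+1}=\lambda_l+nT$ with $1\le l\le P$. At infinity $c_l^\nu$ has exact order $z^{-n-1}$, while $c_l^\eta=O(z^{-n-1})$ because $V_i\subseteq\cA(\nu)$. By Liouville's theorem $\varphi$ is a constant. Then $\eta-\varphi\nu$ annihilates $V$ and has bounded support, so it is zero.
\end{proof}

If there are at least two linked pairs, regularity will turn out to be generic. If there is only one, a real zero of (\ref{hdef}) may persist under perturbation, and we must avoid creating one. We call this case {\em exceptional}. It occurs exactly when $P=2$, in which case $T$ is odd, or when $P=3$ and $T$ is even.

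In the exceptional case, let $a<b$ be the two linked exponents and write $h^\nu$ for (\ref{hdef}). Call the elements $\kappa_1<\kappa_2<\cdots$ of $\{a,b\}+T\{0,1,\dots\}$ {\em major}, and the other elements of $\Lambda$ {\em minor}. For $P=2$ all exponents are major. For $P=3$ every third exponent is minor, the gaps next to a minor exponent are odd, and the other gaps are even. For large $|x|$,
\begin{equation}\label{hexpansion}
h^\nu(x)=x^{b-T}\sum_{k\ge1}(-1)^k\nu(t^{\kappa_k})x^{-\kappa_k}.
\end{equation}
We call $\nu\in\cM$ {\em good} if $h^\nu$ has no real zero and $\nu(t^\kappa)\ne0$ for the first major exponent $\kappa>\lambda_{i(\nu)}$. Outside the exceptional case, every $\nu\in\cM$ is called good. The measure $\delta_1$ is always good, since $h^{\delta_1}(x)=(x^{b-a}-1)/(1-x^T)$ and $b-a\equiv T\pmod2$.

\begin{lemma}\label{generic}
Every good measure $\nu$ can be approximated in $\|\cdot\|_{i(\nu)}$ by good regular measures $\nu'$ with $i(\nu')=i(\nu)$.
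\end{lemma}
\begin{proof}
Only case (P) needs proof. Let $i=i(\nu)$, and let $F\supseteq\supp\nu$ be a finite subset of $\{|x|\ge1\}$ with more than $\lambda_{i+P}+2T$ points. Let $Y$ be the space of measures on $F$ that annihilate $V_i$, and consider $\nu'=\nu+\tau$ with $\tau\in Y$. For small $\tau$ we have $i(\nu')=i$. Moreover $\nu'$ is good, because in the exceptional case (\ref{hexpansion}) gives $|h^\tau|\le C\|\tau\|_0|h^\nu|$ on $\bR$. We show that $\nu'$ is regular for almost every $\tau$.

For almost every $\tau$, all points of $F$ are atoms of $\nu'$. As $\lambda_1$ and $\lambda_2$ have opposite parity, each $t^T$ with $t\in F$ is then a pole of $c_1^{\nu'}$ or of $c_2^{\nu'}$.

At any other point $z$, the map $\tau\mapsto(c_1^\tau(z),c_2^\tau(z))$ sends $Y$ onto $\bR^2$ if $z$ is real, and onto $\bC^2$ if it is not. Otherwise there would be $v\in V_i$ and a nonzero $\phi=\beta t^{\lambda_1}+\beta't^{\lambda_2}$, real if $z$ is real, such that ${\rm Re}\,(\phi(t)/(t^T-z))=v(t)$ on $F$. By the size of $F$, this holds identically. For nonreal $z$ it forces $t^T-z$ to divide $\phi$, although $\lambda_2-\lambda_1<T$. For real $z$ it gives $\phi=(t^T-z)v$, although $\deg\phi<\lambda_1+T$.

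If there are two linked pairs, the same degree argument shows that for each $x\in\bR^*$ the two values $h_{lm}^\tau(x)$ map $Y$ onto $\bR^2$. In each of these situations, the pairs $(\tau,z)$ or $(\tau,x)$ at which both functions of $\nu'$ vanish form a manifold of dimension less than $\dim Y$. Its projection to $Y$ has measure zero. If there is only one linked pair, then $h^{\nu'}$ has no real zero because $\nu'$ is good.
\end{proof}

\begin{lemma}\label{gain}
Let $\nu$ be good and let $p\in\cA(\nu)$ have positive lag. Then the lag can be decreased by at most three steps, each of which produces a good measure for all sufficiently large $r$.
\end{lemma}
\begin{proof}
Let $i=i(\nu)$, $j=j(p)$ and $s:=j-i-1\ge0$. No iterate $L^mp$ has degree $\lambda_{i+1}$, as $\nu$ would then annihilate $V_{i+1}$. Hence $s\ne0$, and in case (P) the number $s$ is not a multiple of $P$. In either case the sequences $(g_{j+k})_{k\ge0}$ and $(g_{i+1+k})_{k\ge0}$ differ. So for large $N$, Lemma \ref{determinant} applies to
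\begin{equation}\label{blocks}
(\lambda_j,\dots,\lambda_{j+N})\quad\mbox{and}\quad(\lambda_{i+1},\dots,\lambda_{i+1+N}).
\end{equation}
It provides a step with $Z=N+1$, which decreases the lag. This settles all but the exceptional case.

{\em Counting zeros.} In the exceptional case, consider any step from a good measure $\nu$. Let $\kappa_n$ be the first major exponent after $\lambda_i$, and suppose that $\nu_r(t^{\kappa_k})=0$ for all $k<n+m$. The integrand of (\ref{hdef}) is $O(|t|^{b-T})$ as $t\to\infty$, and $b-T<\lambda_1$. So by (\ref{newmeasure}), $h^{\nu_r}\to h^\nu$ locally uniformly on $\bR$ and on the open unit disc. Put
$$
D(x):=\prod_{t\in F\cup\supp\nu}\Bigl(1-\frac{x^T}{t^T}\Bigr),\qquad H:=Dh^\nu,\qquad H_r:=Dh^{\nu_r}\prod_{k=1}^Z\Bigl(1-\frac{x^T}{t_k^T}\Bigr).
$$
Then $H$ and $H_r$ are polynomials with exponents in $\{0,b-a\}+T\bZ$, and $H_r\to H$ coefficientwise. By (\ref{hexpansion}),
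$$
\deg H_r-\deg H\le ZT-(\kappa_{n+m}-\kappa_n).
$$
Thus above $\deg H$, only the next $2Z-m$ exponents of that set can occur in $H_r$.

Fix $\rho>0$ such that $H$ and its derivatives up to order $\deg H$ have no real zeros with $|x|\ge\rho$. For large $r$, the function $h^{\nu_r}$ has no zero in $[-\rho,\rho]$. By the Budan--Fourier theorem, the number of zeros of $H_r$ in $(\rho,\infty)$, counted with multiplicity, is at most the number of sign changes in $(H_r^{(k)}(\rho))_{k\ge0}$. For large $r$ there are no sign changes among the terms with $k\le\deg H$. By the same theorem, the number of sign changes among the terms with $k\ge\deg H$ does not decrease when $\rho$ is replaced by $0$. Therefore
\begin{quote}
$(**)$ the number of zeros of $H_r$ in $(\rho,\infty)$ is at most the number of sign changes among its coefficients of degree at least $\deg H$. The same holds for $H_r(-x)$.
\end{quote}

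{\em The case $P=2$.} Here $s$ is odd, so Lemma \ref{determinant} applies to (\ref{blocks}) with $N=2$ and gives a step with $Z=3$. The polynomial $L^{(s-1)/2}p_r$ has degree $\lambda_{i+4}$. Hence $\nu_r$ annihilates $V_{i+4}$, and we may take $m=4$. The coefficients in $(**)$ then span one even and one odd gap, so $H_r$ has at most three real zeros with $|x|>\rho$. The points $t_1,t_2,t_3$ account for these, and $h^{\nu_r}$ has none. Since all exponents are major, $\nu_r$ is good.

{\em The case $P=3$.} Now $h^{\nu_r}$ is even, and the points $|t_k|$ account for $Z$ zeros of $H_r$. By $(**)$ we have $m\le Z$, and $h^{\nu_r}$ has at most $Z-m$ zeros in $(\rho,\infty)$. Suppose that $\nu_r$ annihilates $V_{i'}$, and let $m$ be the number of major exponents among $\lambda_{i+1},\dots,\lambda_{i'}$. Then $\nu_r$ is good in either of two situations.
\begin{description}
\item[(a)] $m=Z$. Then $h^{\nu_r}$ has no real zero, and the next major moment is nonzero because $m+1>Z$.
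\item[(b)] $m=Z-1$ and $(-1)^m\nu_r(t^{\kappa_{n+m}})\nu(t^{\kappa_n})>0$. By (\ref{hexpansion}), $h^{\nu_r}$ then has the same sign at $\rho$ as near $+\infty$, which excludes a single zero.
\end{description}

First take $N=Z=1$ and $q=x^{\lambda_j}(1-(x/y)^{g_j})$, with the zero $y\in\{1,-1\}$. If $\lambda_{i+1}$ is major, then (a) holds. If it is minor, then $m=0$, $\kappa_n=\lambda_{i+2}$ and
$$
\nu_r(t^{\kappa_n})=r^{g_{i+1}}\bigl(-y\nu(t^{\lambda_{i+1}})+o(1)\bigr),
$$
so (b) holds for one choice of $y$. This step raises $j$ by one and does not increase the lag. After at most two such steps, either the lag has decreased, or $s$ is unchanged and $j$ has whichever residue modulo $3$ we wish.

If $s\equiv1\pmod3$, arrange that $\lambda_j$ is minor. Then $\lambda_{i+2}$ is minor. For $N=2$, the gaps of the two sequences in (\ref{blocks}) are (odd, even) and (odd, odd), so Lemma \ref{determinant} gives a step with $Z=3$. Since $L^{(s-1)/3}p_r$ has degree $\lambda_{i+4}$, we may take $i'=i+4$. Then $m=3$ and (a) holds.

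If $s\equiv2\pmod3$, arrange that $g_j$ is even. Again $\lambda_{i+2}$ is minor. Take $N=1$, $Z=2$ and $q=x^{\lambda_j}(1-x^{g_j})$, with the zeros $\pm1$. The determinant is nonzero because $g_{i+1}$ is odd. With $i'=i+2$ we have $m=1$, $\kappa_n=\lambda_{i+1}$ and $\kappa_{n+1}=\lambda_{i+3}$. These two exponents have the same parity, so
$$
\nu_r(t^{\kappa_{n+1}})=r^{\kappa_{n+1}-\kappa_n}\bigl(-\nu(t^{\kappa_n})+o(1)\bigr),
$$
and (b) holds. In both cases $Z=N+1$, so the lag decreases.
\end{proof}

\begin{proposition}\label{catchup}
Let $\nu$ be good and supported in $[-R,R]$, where $R\ge2$. Let $p\in\cA(\nu)$ with $j(p)>i(\nu)$, and let $\varepsilon>0$. Then there are a good measure $\nu'$ and $p'\in V$ with $i(\nu')\ge j(p')>i(\nu)$ such that
$$
\|\nu'-\nu\|_{i(\nu)}<\varepsilon,\qquad\max_{[-R,R]}|p'-p|<\varepsilon,\qquad\int_{|x|>R}|p'|\,d|\nu'|<\varepsilon.
$$
\end{proposition}
\begin{proof}
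By Lemma \ref{gain}, the lag ceases to be positive after at most $3(j(p)-i(\nu))$ steps. The three quantities are initially zero, and each step changes them by $o(1)$ as its parameter $r$ tends to infinity. For the integral, note that $\tau$ is carried by $[1,2]$, that $p_r$ vanishes at the new atoms $t_k$, and that $p_r$ converges at the finitely many earlier atoms.
\end{proof}

\section{Kernels of Defect One}

We now pass to the limit and build the weight.

\begin{theorem}\label{defectone}
If $\Lambda$ satisfies (\ref{muntz}) and has infinitely many even gaps, then $d(\Lambda,\omega)=1$ for some weight $\omega$.
\end{theorem}
\begin{proof}
Assume first that (A) or (P) holds. Fix $\psi\in C_c(\bR^*)$ with $0\le\psi\le1$ and $\psi(1)=1$. Let $(f_k)$ be a sequence in $C_c(\bR^*)$ that is dense in $C_0(\bR^*)$ and repeats each of its terms infinitely often. We construct good measures $\nu_k$ and continuous functions $W_k$ such that, with $i_k:=i(\nu_k)$,
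\begin{equation}\label{induction}
i_k\ge k-1,\qquad W_k=O(1+|x|^{\lambda_{i_k}}),\qquad\int W_k\,d|\nu_k|<2,\qquad\|\nu_{k+1}-\nu_k\|_{i_k}<2^{-k-1}.
\end{equation}
Start with $\nu_1=\delta_1$ and $W_1=1$. The last condition keeps $\nu_k(\psi)>1/2$.

Given $\nu_k$ and $W_k$, use Lemma \ref{generic} to choose a good regular $\tilde\nu_k$ with $i(\tilde\nu_k)=i_k$, $\|\tilde\nu_k-\nu_k\|_{i_k}<2^{-k-2}$ and $\int W_kd|\tilde\nu_k|<2$. Put
$$
\tilde f_k:=f_k-\frac{\tilde\nu_k(f_k)}{\tilde\nu_k(\psi)}\psi.
$$
Choose $R_k\ge k+1$ such that $[-R_k,R_k]$ contains the supports of $\tilde f_k$ and $\tilde\nu_k$. By Lemma \ref{density}, some $p\in\cA(\tilde\nu_k)$ satisfies $|p-\tilde f_k|<1/k$ on this interval. That lemma also shows that $\cA(\tilde\nu_k)$ is infinite-dimensional, so after a small change of $p$ we have $j(p)>i_k$. Apply Proposition \ref{catchup} to $(\tilde\nu_k,p)$, call the result $(\nu_{k+1},p_k)$, and set
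$$
w_k:=\bigl(k|p_k-\tilde f_k|-1\bigr)_++\bigl(|x|^{k-1}-R_k^{k-1}\bigr)_+,\qquad W_{k+1}:=W_k+w_k.
$$
For small $\varepsilon$, the function $w_k$ vanishes on $[-R_k,R_k]$. Since $\lambda_{i_k}\ge k-1$, we have $\int w_kd|\nu_{k+1}|\le(k+1)\varepsilon$. Also $\deg p_k\le\lambda_{i_{k+1}}$. Hence (\ref{induction}) persists if $\varepsilon$ is small enough.

The sum $W:=1+\sum_kw_k$ is locally finite and grows faster than every power of $|x|$, so $\omega:=1/W$ is a weight. By (\ref{induction}), the $\nu_k$ converge in each norm $\|\cdot\|_i$ to a measure $\nu$ that annihilates $V$ and satisfies $\nu(\psi)\ge1/2$ and $\int Wd|\nu|\le2$. Thus $0\ne\nu\in\cN(\Lambda,\omega)$.

Let $\eta\in\cN(\Lambda,\omega)$. Since $\eta(p_k)=0$ and $|p_k-\tilde f_k|\le W/k$ on $\bR$, we have $\eta(\tilde f_k)\to0$. Along the indices for which $f_k$ equals a fixed function $f$, this gives $\eta(f)=\nu(f)\eta(\psi)/\nu(\psi)$. These functions $f$ are dense, so $\eta$ is a multiple of $\nu$. This proves the theorem in cases (A) and (P).

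It remains to treat eventually periodic gaps. Deleting the first $m$ elements of $\Lambda$, for a suitable $m$, leaves a set $\Lambda'$ that satisfies (P). Let $V'$ be the span of its monomials, and let $\omega'$ be a weight such that $\cN(\Lambda',\omega')$ is spanned by some $\nu\ne0$. Put $Q:=(1+x^{2T})^m$ and $\omega:=Q\omega'$. The measures $x^{kT}\nu$, $0\le k\le2m$, lie in $\cN(\Lambda',\omega)$, and they are independent because $\supp\nu$ is unbounded. So $d(\Lambda,\omega)\ge m+1$ by (\ref{delete}).

On the other hand, if $\eta\in\cN(\Lambda,\omega)$, then $\eta/Q$ integrates $1/\omega'$ and annihilates $QV'$. Therefore $d(\Lambda,\omega)\le1+\dim(V'/QV')<\infty$. Repeated use of Lemma \ref{lower} now yields a weight of defect one.
\end{proof}

Combining Theorems \ref{zeroinfinity} and \ref{defectone}, we reach the main result.

\begin{theorem}\label{main}
Let $\Lambda\subseteq\bN$ satisfy (\ref{muntz}). The following are equivalent:
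\begin{description}
\item[(i)] all but finitely many gaps of $\Lambda$ are odd;
\item[(ii)] for every weight $\omega$, the closed span of $\{\omega x^n:n\in\Lambda\cup\{0\}\}$ has codimension zero or infinity in $C_0(\bR)$;
\item[(iii)] every characteristic kernel $K_\omega$ with $\supp\alpha=\Lambda\cup\{0\}$ is $C_0$-universal;
\item[(iv)] every characteristic kernel $K_\omega$ with $\supp\alpha=\Lambda\cup\{0\}$ remains characteristic when finitely many of its terms are deleted.
\end{description}
Restricted to even weights, (ii)--(iv) hold for every $\Lambda$. If (i) fails, there is a weight $\omega$ such that $\spn\{\omega x^n:n\ge0\}$ is dense in $C_0(\bR)$ and every $K_\omega$ with $\supp\alpha=\Lambda\cup\{0\}$ is universal and characteristic but not $C_0$-universal.
\end{theorem}
\begin{proof}
Suppose that (i) holds or that $\omega$ is even. Theorem \ref{zeroinfinity} gives (ii). A characteristic kernel has defect at most one by Lemma \ref{dictionary}, hence defect zero, and this gives (iii). After finitely many terms are deleted, the defect is finite by (\ref{delete}), and Theorem \ref{zeroinfinity} still applies. So the defect is again zero, which gives (iv).

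Suppose that (i) fails. By Theorem \ref{defectone}, there is a weight $\omega$ such that $\cN(\Lambda,\omega)$ is spanned by some $\nu\ne0$. Choose a nonnegative $\psi\in C_c(\bR^*)$ with $\nu(\psi)\ne0$. Replacing $1/\omega$ by $1/\omega+\psi$ does not change $\cN(\Lambda,\omega)$, so we may assume that $\nu(1/\omega-1/\omega(0))\ne0$. Kernels $K_\omega$ with $\supp\alpha=\Lambda\cup\{0\}$ exist, as the $\alpha_n$ may decrease as fast as we like. They are universal by (\ref{muntz}). By Lemma \ref{dictionary} they are characteristic but not $C_0$-universal, and they cease to be characteristic when the constant term is deleted. Thus (ii)--(iv) all fail. Finally, $d(\bN,\omega)\le d(\Lambda,\omega)=1$, so $d(\bN,\omega)=0$ by Theorem \ref{zeroinfinity}. That is, the weighted polynomials are dense.
\end{proof}

The case $\Lambda=\bN$ shows that Theorem 4.5 of \cite{WZ} holds for every weight satisfying Pollard's conditions, without evenness or monotonicity. The proof given there uses a Gaussian bound on $\omega$, which fails for admissible weights such as $e^{-|x|}$; no such bound is needed here.

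\end{document}
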